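# NP-Hardness of the Optimal Data-centric Attack on a Cardinality Oracle: A Unit-Weight Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned cardinality estimator loses accuracy when its training database differs from the database being queried. Li et al. model the worst case as the optimal DACA problem: delete or duplicate tuples of one relation, using at most $K$ operations, so as to maximize the total Qerror of an oracle trained on the modified data. Their main theorem says that this problem is NP-hard, with or without insertions. We prove both versions by one reduction from Clique, whose analysis consists of summing one inequality over the queries. The proof needs no large join weights, no estimate of lower-order terms, and no exchange of insertions for deletions. It also shows that hardness persists for a single one-column table and selection queries returning at most two tuples. For the deletion-only problem, we add a short direct proof of the known $(1-\kappa)$ greedy guarantee.

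## 1 Introduction

Query optimizers choose execution plans from predicted result sizes, and learned models are increasingly used to make these predictions. An adversary can therefore attack an optimizer through what the model learns. PACE [2] does so by poisoning the training queries. Li et al. [1] poison the data instead, in what they call a Data-centric Algorithmic Complexity Attack (DACA). To avoid depending on a particular model, they replace the estimator by an oracle that is exact on the poisoned database. They then prove that finding the best attack on this oracle is NP-hard [1, Theorems 3.1 and 3.2].

Their proof, the only earlier one we know, starts from Densest-$K$-Subgraph. Vertices become tuples, and each edge becomes a query on its two endpoints. This encoding meets two obstacles:

1. **Half-deleted edges.** A query already gains error when one endpoint is deleted, so the objective rewards high degree as well as density.
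2. **Insertions.** The attacker may duplicate tuples, an operation with no counterpart in the graph problem.

Li et al. overcome both by amplification. Each tuple gets a large weight $x$ in its queries, which requires a join. They argue that half-deleted edges become negligible as $x$ grows. A second argument, in their appendix, replaces insertions by deletions once $x$ exceeds the budget times the number of queries.

We cancel the unwanted term instead. Adding a one-tuple query for each ordered non-adjacent pair makes every deletion worth exactly $n$, the number of vertices, plus a bonus of $2$ for each edge that it finishes deleting. An insertion earns at most $n$ and no bonus. One inequality expresses both facts, so the weight $x$ and the two arguments that depend on it disappear.

**Contributions:**

**C1: One Reduction for Both Theorems.** We prove the deletion-only and the general problem NP-hard together. The only outside fact used is the NP-hardness of Clique (§3.2).

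**C2: Hardness Without Joins.** Our instances have one table, weights in $\{0,1\}$, and at most two tuples in each query result (§3.2).

**C3: A Direct Greedy Analysis.** For deletions only, we rederive the $(1-\kappa)$ guarantee of [1] without its supermodularity computation, using an idea of Bai and Bilmes [9] (§4). The hardness proof does not depend on this part.

## 2 Preliminaries

We recall the model of [1]: cardinalities in §2.1 and the adversary in §2.2.

### 2.1 Cardinalities and Joint Weights

Let $R$ be the attacked relation, with tuples numbered $1,\dots,N$, and let $q_1,\dots,q_M$ be the test queries.

**Joint Weight:** The integer $w_{ij}\ge 0$ is the number of result rows of $q_j$ produced by tuple $i$. The cardinality of $q_j$ on the clean database is thus $C_j=\sum_i w_{ij}$. If $q_j$ is a selection on $R$, then $w_{ij}$ is $1$ when tuple $i$ passes the filter and $0$ otherwise.

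### 2.2 Threat Model

**Adversary's Capacity:** The adversary knows the weights and has a budget $K$. An *attack* is a vector

$$\beta\in\{-1,0,1,\dots,K\}^N \quad\text{with}\quad \|\beta\|:=\sum_i|\beta_i|\le K .$$

The value $\beta_i=-1$ deletes tuple $i$, and a value $\beta_i>0$ inserts that many extra copies of it. The attack is *deletion-only* if every $\beta_i\in\{-1,0\}$.

**Attack Evaluation Metric:** The oracle trained on the poisoned database answers $C'_j=C_j+\sum_i\beta_iw_{ij}$. As in [1], both cardinalities are increased by one before their Qerror is taken:

$$\operatorname{err}(q_j)=\max\left\{\frac{C'_j+1}{C_j+1},\ \frac{C_j+1}{C'_j+1}\right\}.$$

## 3 Attacks against the Surrogate Oracle

We state the optimization problem in §3.1 and prove it intractable in §3.2.

### 3.1 The Optimal DACA Problem

**Optimal DACA Problem:** Given the database, the queries with their joint weights, and $K$, find an attack that maximizes

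$$F(\beta)=\sum_{j=1}^M \operatorname{err}(q_j).$$

This is Eq. (3) of [1]. Restricting to deletion-only attacks gives Eq. (4) of [1].

### 3.2 Intractability

We reduce from the following problem, which Karp [4] proved NP-complete.

**Clique Problem:** Given a simple undirected graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and an integer $2\le K\le n$, decide whether $G$ has $K$ pairwise adjacent vertices.

For $S\subseteq V$, let $e(S)$ be the number of edges with both ends in $S$.

**Theorem 3.1.** *The optimal DACA problem is NP-hard, both when insertions and deletions are allowed and when only deletions are allowed. This holds even if the database is a single one-column table and every query is a selection returning one or two tuples.*

*Proof.* **Construction.** Given $(G,K)$, let $R$ have one column $A$ and the rows $1,\dots,n$. The budget is $K$. For each of the $n^2$ ordered pairs $(u,v)\in V^2$, including those with $u=v$, create a query $q_{uv}$:

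- if $uv\notin E$, it is `SELECT * FROM R WHERE A = u`;
- if $uv\in E$, it is `SELECT * FROM R WHERE A IN (u, v)`.

This takes polynomial time.

**The inequality.** Fix any attack $\beta$, and let $S=\{u:\beta_u=-1\}$. The definition of Qerror gives the following values, where $\delta$ is the change in the cardinality of $q_{uv}$.

| Query | Clean cardinality | Change $\delta$ | Qerror if $\delta\ge0$ | if $\delta=-1$ | if $\delta=-2$ |
|---|---|---|---|---|---|
| $uv\notin E$ | $1$ | $\beta_u$ | $1+\delta/2$ | $2$ | cannot occur |
| $uv\in E$ | $2$ | $\beta_u+\beta_v$ | $1+\delta/3$ | $3/2$ | $3$ |

In the second row, $\delta=-2$ exactly when $u,v\in S$. Hence

$$
\operatorname{err}(q_{uv})\le
\begin{cases}
1+|\beta_u| & \text{if } uv\notin E,\\[2pt]
1+\tfrac12\big(|\beta_u|+|\beta_v|\big)+\mathbf 1[u,v\in S] & \text{if } uv\in E,
\end{cases}
$$

with equality when $\beta$ is deletion-only.

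Now sum over all ordered pairs. Each edge occurs as both $(u,v)$ and $(v,u)$, so replacing $\tfrac12(|\beta_u|+|\beta_v|)$ by $|\beta_u|$ does not change the sum. Therefore

$$F(\beta)\ \le\ n^2+n\|\beta\|+2e(S),\quad\text{with equality when $\beta$ is deletion-only.}\tag{1}$$

**The threshold.** Put $T=n^2+nK+K(K-1)$. If $G$ has a $K$-clique, deleting its tuples is a deletion-only attack, and (1) shows that its value is $T$.

Conversely, let $\beta$ be any attack with $F(\beta)\ge T$. Since $\|\beta\|\le K$, inequality (1) gives $e(S)\ge\binom K2$. Since $|S|\le K$, the set $S$ is a $K$-clique.

In both versions of the problem, the optimum is thus at least $T$ if and only if $G$ has a $K$-clique. ∎

**Example 3.1.** Let $G$ be the path with edges $12$ and $23$, and let $K=2$, so that $T=17$. The nine queries select $\{2\}$ once and each of $\{1\},\{3\},\{1,2\},\{2,3\}$ twice. Deleting the clique $\{1,2\}$ gives $F=17$. Deleting the non-adjacent pair $\{1,3\}$ gives $F=15$. Inserting two copies of tuple $2$ gives $F=38/3$.

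**Remarks.**

1. All numbers in the reduction are polynomially bounded, so both versions are strongly NP-hard.
2. The budget equals the clique size, and Clique is W[1]-hard in that parameter [5]. Both versions are therefore W[1]-hard in $K$.
3. The `IN` filter only serves to keep the table at one column. With one Boolean column per query, each filter can be a single equality test.

## 4 Near-Optimal Deletion Attacks

Li et al. pair their hardness theorem with a greedy guarantee for deletion-only attacks [1, Theorem 4.3]. We describe the strategy in §4.1 and prove the guarantee in §4.2. Nothing in this section is claimed for attacks with insertions.

### 4.1 The Greedy Strategy

Discard the tuples whose weights are all zero, since they affect no query. We may then assume $1\le K\le N$. For a set $X$ of deleted tuples, put $c_j(X)=1+\sum_{t\notin X}w_{tj}$. The value of deleting $X$ is

$$Q(X)=\sum_j \frac{c_j(\emptyset)}{c_j(X)},\qquad\text{so that } Q(\emptyset)=M .$$

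For $t\notin X$, write $X+t$ for $X\cup\{t\}$ and define two scores:

$$\Delta(t\mid X)=Q(X+t)-Q(X)=\sum_j\frac{c_j(\emptyset)}{c_j(X)}\cdot\frac{w_{tj}}{c_j(X+t)},\qquad s(t\mid X)=\sum_j\frac{w_{tj}}{c_j(X+t)} .$$

The greedy strategy runs for $K$ rounds, each time deleting a remaining tuple of highest score. The analysis in [1] uses the marginal gain $\Delta$ as the score. The pseudocode in [1] uses the total Qerror between consecutive database states, which is $M+s$ under the convention of §2.2. We cover both choices.

As in [1], define $\kappa\in[0,1]$ by

$$1-\kappa=\min_{t}\ \min_{A,B\subseteq R\setminus\{t\}}\frac{\Delta(t\mid A)}{\Delta(t\mid B)} .$$

### 4.2 Analysis of the Strategy

**Theorem 4.1.** *In the deletion-only problem, let $X_K$ be the greedy output under either score, and let $O$ be an optimal deletion set. Then $Q(X_K)\ge(1-\kappa)\,Q(O)$.*

*Proof.* Let $a_t=\Delta(t\mid\emptyset)=s(t\mid\emptyset)>0$, and number the tuples so that $a_1\ge\dots\ge a_N$. No $c_j(X)$ increases when $X$ grows, so

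$$\Delta(t\mid X)\ \ge\ s(t\mid X)\ \ge\ a_t. \tag{2}$$

At the start of round $i$, one of the tuples $1,\dots,i$ is still present, and by (2) its score is at least $a_i$. The chosen tuple therefore has score at least $a_i$, and by (2) again so is its marginal gain.

Next, delete the tuples of $O$ one at a time. By the definition of $\kappa$ with $A=\emptyset$, each $a_t$ is at least $1-\kappa$ times the marginal gain of $t$ in this sequence. These gains sum to $Q(O)-M$. Since $|O|\le K$,

$$Q(X_K)-M\ \ge\ \sum_{i=1}^K a_i\ \ge\ \sum_{t\in O}a_t\ \ge\ (1-\kappa)\big(Q(O)-M\big).$$

Thus $Q(X_K)\ge(1-\kappa)Q(O)+\kappa M\ge(1-\kappa)Q(O)$. ∎

## 5 Related Work

**Attacks on Learned Database Components:** Zhang et al. [2] attack query-driven cardinality estimators, and Yang et al. [3] attack dynamic learned indexes. The closest work is that of Li et al. [1]. The DACA problem and its NP-hardness are theirs, as is the encoding of vertices by tuples and of edges by two-tuple queries. We add the one-tuple queries and inequality (1), which together replace their amplification and exchange arguments.

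**Fixed-Cardinality Graph Problems:** Objectives that combine a degree sum with a count of induced edges are well studied [6, 8]. A standard way to prove them hard is to make the degree sum constant, for instance by starting from Clique on regular graphs [6, 7]. Our reduction applies this idea to Qerror. The one-tuple queries play the role of the loops in the folklore method of making a graph regular, so no hardness result for regular graphs has to be imported.

**Supermodular Maximization:** Bai and Bilmes [9] proved the $1-\kappa$ greedy bound for normalized monotone supermodular functions under a cardinality constraint. The comparison with singleton values in §4.2 is the idea of their Lemma 3.8. Section 4 specializes it to DACA and observes, through (2), that it also covers the score in the pseudocode of [1].

## 6 Conclusion

The NP-hardness of optimal DACA, with or without insertions, follows from one reduction with unit weights. One query per ordered pair of vertices gives the bound $F(\beta)\le n^2+n\|\beta\|+2e(S)$, which is exact for deletion-only attacks. The problem is therefore hard without joins or heavy tuples: overlapping selections of at most two rows are enough.
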